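\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\date{}

\begin{document}

\begin{flushleft}
{\Large\textbf{A Sharp Threshold for Dworkin's Impossibility}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Dworkin doubted that welfare could be made even roughly equal among people whose theories of distribution are very different and very deeply felt. Baek, Choi and Kim answered with a solvable model, in which a person's fulfillment is the squared Bhattacharyya affinity between her preferred distribution and the actual one. We replace the square by a fixed rational exponent $\gamma>0$ and let an official divide a resource among $N$ persons, whose welfare is their share times their fulfillment. For strictly positive preferences, equal welfare is always feasible, and equal shares keep the ratio of highest to lowest welfare below $N^{\gamma/2}$. For $\gamma\le2$, trial and error reduces this ratio to $1+\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. For every $\gamma>2$, we prove that guaranteeing even $N^{\gamma/2}-1$ is PPAD-complete. Moreover, for infinitely many $N$, no rule continuous in the preferences then has a better worst case than equal shares. In the original model without compensation, finding a self-consistent distribution to a small constant accuracy is also PPAD-complete for every $\gamma>2$. Both problems can be approximated efficiently when disagreement is bounded.

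\section*{Introduction}

\subsection*{Background}

An egalitarian has to say what should be made equal. Dworkin examined equality of welfare~\cite{dw1} and rejected it in favor of equality of resources~\cite{dw2}. One of his objections concerns feasibility. People have opinions about how goods should be divided, so compensating one person changes the satisfaction of all the others. He expected that officials would not come reasonably close to equal welfare if those opinions were both very different and very deeply felt.

Baek, Choi and Kim~\cite{bck} made this objection mathematical. They measured fulfillment by the square of an affinity between distributions and obtained a unique, stable welfare distribution from the Perron--Frobenius theorem. They concluded that conflicting theories need not lead to an impossibility. Two parts of the objection lie outside their analysis. Their official cannot compensate anybody, as they point out, and the depth of feeling is fixed by the choice of the square.

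We restore both parts and find that the square is the last exponent for which their optimistic conclusion holds in the worst case. Beyond it, equal welfare remains feasible, but the best guarantee an efficient official can give is essentially that of equal resources, unless all problems in PPAD can be solved in polynomial time. Here PPAD is the class of search problems that reduce to finding approximate Brouwer fixed points~\cite{pap}.

The tractable side of this threshold is classical. Equations of the form $s_i\propto(\sum_jw_{ij}s_j)^q$ with positive coefficients have a unique positive solution, up to scale, when $|q|\le1$~\cite{birk,kn}. In spatial economics, this condition is known to be sharp for uniqueness~\cite{aal} and has recently been refined for a given matrix~\cite{cw}. Multiplicity alone, however, does not make a solution hard to find. The closest hardness results that we know concern markets with a fixed elasticity of substitution~\cite{cpy,kmn}, and threshold games~\cite{pp}, whose tight additive inapproximability was proved by Deligkas, Fearnley, Hollender and Melissourgos~\cite{pc}. Our reductions start from their Pure-Circuit problem. The main new ingredient is a society in which even a slight improvement on equal shares forces the official to solve an arbitrary such circuit.

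\subsection*{Model}

Consider $N\ge2$ persons. Person $i$ prefers a distribution $\mathbf v_i=(v_{ij})_j$, where $v_{ij}>0$ and $\sum_jv_{ij}=1$. As in~\cite{bck}, its affinity with a distribution $\mathbf c$ is
\[
\rho(\mathbf v_i,\mathbf c)=\sum_j\sqrt{v_{ij}c_j}\le1 .
\]
Her fulfillment is $\rho^\gamma$, and the choice in~\cite{bck} is $\gamma=2$. The exponent $\gamma$ says how deeply the theories are felt, while
\[
\kappa=\max_{i,k,j}\,v_{ij}/v_{kj}
\]
says how different they are. Throughout, $\gamma>0$ is a fixed rational number, and constants, including those in $O(\cdot)$, may depend on it. In computational statements, the input is the list of the $v_{ij}$, given as rational numbers.

Our formalization of Dworkin's compensating official is as follows. An \emph{active} official divides one unit of a resource into positive shares $c_i$, and the preferences refer to this division. Welfare and its inequality are
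\begin{equation}
u_i=c_i\,\rho(\mathbf v_i,\mathbf c)^\gamma,\qquad I=\frac{\max_iu_i}{\min_iu_i}.
\label{eq:active}
\end{equation}
She aims at $I=1$. Equality of resources means $c_i=1/N$.

A \emph{passive} official is the one in~\cite{bck}. The preferences refer to the welfare distribution $\mathbf r$ itself, and she looks for a self-consistent one, $r_i\propto\rho(\mathbf v_i,\mathbf r)^\gamma$. That is, she aims at $J=1$, where
\[
J=\frac{\max_i r_i\,\rho(\mathbf v_i,\mathbf r)^{-\gamma}}{\min_i r_i\,\rho(\mathbf v_i,\mathbf r)^{-\gamma}} .
\]

To treat the two together, put $p=\gamma/2$ and $W=(w_{ij})$ with $w_{ij}=\sqrt{v_{ij}}$. The rows of $W$ have unit Euclidean length. Let $s_i$ stand for $\sqrt{c_i}$ or $\sqrt{r_i}$, and define
\[
x_i=\ln s_i,\qquad g_i(\mathbf x)=\ln(W\mathbf s)_i,\qquad
E_q(\mathbf x)=\|\mathbf x-q\,\mathbf g(\mathbf x)\|,
\]
where $\|\mathbf x\|=\max_ix_i-\min_ix_i$. Then $\ln I=2E_{-p}$ and $\ln J=2E_p$. Neither changes when $\mathbf s$ is multiplied by a constant, so we may scale $\mathbf s$ freely.

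\section*{Results}

\begin{theorem}[Active official]\label{t:active}
In every society, some allocation has $I=1$, and equal shares give $I<N^{\gamma/2}$.
\begin{enumerate}
\item[(a)] If $\gamma\le2$, the allocation with $I=1$ is unique and continuous in the preferences. One with $I\le1+\varepsilon$ can be found in time polynomial in the input size and $1/\varepsilon$.
\item[(b)] If $\gamma>2$, there are infinitely many $N$ for which every continuous map from $N$-person preference profiles to allocations has $\sup I\ge N^{\gamma/2}$.
\item[(c)] If $\gamma>2$, finding an allocation with $I\le N^{\gamma/2}-1$ is PPAD-complete, even when all $v_{ij}\ge N^{-O(1)}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Passive official]\label{t:passive}
In every society, some distribution has $J=1$. If $\gamma\le2$, Theorem~\ref{t:active}(a) holds with $J$ in place of $I$. If $\gamma>2$, there is a constant $\varepsilon_0>0$ such that finding a distribution with $J\le1+\varepsilon_0$ is PPAD-complete.
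\end{theorem}

\begin{theorem}[Bounded disagreement]\label{t:bounded}
Fix $\gamma$ and an upper bound on $\kappa$. Then $I\le1+\varepsilon$, and likewise $J\le1+\varepsilon$, can be attained in time polynomial in the input size and $1/\varepsilon$.
\end{theorem}

We first treat existence and the case $\gamma\le2$ by standard arguments, and then prove the lower bounds. Theorem~\ref{t:bounded} is proved in the Appendix. We always take $0<\varepsilon<1$.

\subsection*{Existence and mild convictions}

With equal shares, $\rho=\sum_jw_{ij}/\sqrt N$ lies in $(N^{-1/2},1]$, so $I<N^p$.

Let $q=\pm p$ and $\Delta=\frac12\ln\kappa$. Comparing rows of $W$ gives $\|\mathbf g(\mathbf x)\|\le\Delta$ for every $\mathbf x$. Hence the map with components $q[g_i(\mathbf x)-g_1(\mathbf x)]$ sends $\mathbb R^N$ into $[-p\Delta,p\Delta]^N$. By Brouwer's theorem it has a fixed point, at which $E_q=0$.

This map is $2p$-Lipschitz in the maximum norm and can be evaluated to any number of digits in polynomial time. Finding a point that such a map of a cube moves by at most a prescribed $\eta>0$ is a problem in PPAD~\cite{pap,ey}. That point has $E_q\le2\eta$, which proves both claims of membership in PPAD.

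If the components of $\mathbf x-\mathbf x'$ have minimum $a$ and maximum $b>a$, positivity of $W$ gives $a<g_i(\mathbf x)-g_i(\mathbf x')<b$. Therefore
\begin{equation}
\|\mathbf g(\mathbf x)-\mathbf g(\mathbf x')\|<\|\mathbf x-\mathbf x'\|
\quad\text{whenever }\|\mathbf x-\mathbf x'\|>0.
\label{eq:contract}
\end{equation}
For $p\le1$, this makes the solution unique up to scale. It is continuous in the preferences because it is locally bounded and a limit of solutions is a solution.

To find it, start from $\mathbf x^0=0$ and iterate $\mathbf x^{t+1}=(1-\eta)q\,\mathbf g(\mathbf x^t)$. For the active official this is trial and error: she observes the welfare and makes the next shares proportional to $(c_i/u_i)^{1-\eta}$. By Eq.~(\ref{eq:contract}),
\[
E_q(\mathbf x^t)\le\|\mathbf x^t-\mathbf x^{t+1}\|+\eta\Delta\le[(1-\eta)^t+\eta]\Delta .
\]
With $\eta=\varepsilon/(4\ln(2\kappa))$ and $t\ge\eta^{-1}\ln(1/\eta)$, we get $2E_q\le\varepsilon/2<\ln(1+\varepsilon)$. Rounding errors are magnified by at most $O(1/\eta)$. This proves all the statements for $\gamma\le2$. In the rest of this section, $p>1$.

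\subsection*{An egalitarian among devotees}

Call integers $k\ge3$ and $N\ge k+1$ \emph{admissible} if
\begin{equation}
N=p(pk-1).
\label{eq:adm}
\end{equation}
Write $p=p_1/p_2$ in lowest terms. Every sufficiently large $k$ with $p_1k\equiv p_2\pmod{p_2^2}$ gives an admissible pair, so admissible values of $k$ occur with bounded gaps.

Let person $0$ be an egalitarian, with $v_{0j}=1/N$. Every other person $i$ has a favorite $\sigma(i)$. There are $k$ \emph{devotees}, whose favorite is the egalitarian. The remaining $N-k-1$ persons are \emph{selfish}, with $\sigma(i)=i$. Put $U_i=s_i(W\mathbf s)_i^p$ and scale $\mathbf s$ so that $\min_iU_i=1$. Then $I=\max_iU_i^2$.

Consider first the limiting case, outside our positive domain, in which each $i\ne0$ wants everything to go to her favorite. Then $U_i\ge1$ means $s_i\ge s_0^{-p}$ for a devotee and $s_i\ge1$ for a selfish person. The inequality of arithmetic and geometric means, with Eq.~(\ref{eq:adm}), gives
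\begin{equation}
(W\mathbf s)_0\ge\sqrt N\,\Big(\prod_js_j\Big)^{1/N}
\ge\sqrt N\,s_0^{(1-pk)/N}=\sqrt N\,s_0^{-1/p}.
\label{eq:amgm}
\end{equation}
Thus $I\ge U_0^2\ge N^p$, whatever the official does.

Equal welfare becomes feasible as soon as the preferences are made positive. We now show that any improvement must then be governed by the small added entries. Let $T=15p+16$ and $\xi=\frac12\min(1,p-1)$. For a large number $Q$ and each $i\ne0$, let row $i$ of $W$ be proportional to $(Q^{-t_{ij}})_j$, where
\[
t_{i\sigma(i)}=0,\qquad 1\le t_{ij}\le T\quad\text{for }j\ne\sigma(i).
\]
Call $i$ \emph{plain} if $t_{ij}=T$ for all $j\ne\sigma(i)$. We require that all selfish persons and at least one devotee be plain. Write
\[
y_i=\log_Qs_i,\qquad M_i=\max_j\,(y_j-t_{ij}).
\]

\begin{lemma}\label{l:main}
There is a constant $C$, depending only on $p$, such that if $Q\ge(N/\varepsilon)^C$, every allocation with $I\le(1-\varepsilon)N^p$ satisfies
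\[
|y_i+pM_i|\le\xi\ \ (i\ne0),\qquad y_j-T\le-15\ \ (\text{all }j),\qquad y_0\le-15 .
\]
\end{lemma}

\begin{proof}
Put $\mu=p\log_QN\le p/C$, and take $C$ large enough that $\mu\le\xi$. We have $1\le U_i\le N^{p/2}$ for all $i$. For $i\ne0$, the vector $(Q^{-t_{ij}})_j$ has length between $1$ and $\sqrt N$, so $N^{-1/2}Q^{M_i}\le(W\mathbf s)_i\le NQ^{M_i}$. It follows that
\begin{equation}
|y_i+pM_i|\le\mu\qquad(i\ne0),
\label{eq:trop}
\end{equation}
which is the first claim. For the egalitarian, $(W\mathbf s)_0\ge s_j/\sqrt N$ gives
\begin{equation}
y_0+py_j\le\mu\qquad(\text{all }j).
\label{eq:egal}
\end{equation}
In particular $y_0\le\mu$. For $i\ne0$, inserting $M_i\ge y_i-T$ into Eq.~(\ref{eq:trop}) gives $y_i-T\le(\mu-T)/(1+p)\le-15$. This proves the second claim.

Suppose that $y_0>-15$. By the second claim, a plain devotee $h$ has $M_h=y_0$, so $y_h\ge-py_0-\mu$. Taking $j=h$ in Eq.~(\ref{eq:egal}) yields
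\[
y_0\ge-\mu/(p-1).
\]
Every devotee $i$ has $M_i\ge y_0$, and therefore $y_i\le\mu+p\mu/(p-1)$. A selfish person $i$ has $y_i\le M_i\le\max(y_i,-15)$, so Eq.~(\ref{eq:trop}) forces $|y_i|\le\mu$.

Thus all $y_j$ are at most $O(\mu)$, and all favorites have $y_{\sigma(i)}\ge-O(\mu)$. For large $C$, we obtain $y_j-y_{\sigma(i)}\le\frac12$ for all $j$ and all $i\neq0$. Since $t_{ij}\ge1$ for $j\ne\sigma(i)$,
\[
(W\mathbf s)_i\le(1+\omega)\,s_{\sigma(i)},\qquad
\omega=NQ^{-1/2}\le2^{1-C/2}\varepsilon .
\]
Now $U_i\ge1$ gives $s_i\ge(1+\omega)^{-p}s_0^{-p}$ for a devotee and $s_i\ge(1+\omega)^{-p}$ for a selfish person. Equation~(\ref{eq:amgm}) therefore holds with an extra factor $(1+\omega)^{-p}$, and
\[
I\ge U_0^2\ge(1+\omega)^{-2p^2}N^p\ge(1-2p^2\omega)N^p>(1-\varepsilon)N^p
\]
for large $C$. This contradiction proves the third claim.
\end{proof}

The egalitarian is thus left with so little that a devotee's fulfillment can be controlled by her secondary concerns. Let $\theta\in\{3,7\}$. We say that a devotee $i$ \emph{watches} a nonempty set $B$ of other devotees at level $\theta$ if $t_{ij}=(1+1/p)\theta$ for $j\in B$, and $t_{ij}=T$ for all other $j\ne0$. With $m=\max_{j\in B}y_j$, Lemma~\ref{l:main} gives
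\[
\min\{\theta-p(m-\theta),\,15p\}-\xi\;\le\;y_i\;\le\;\theta-p(m-\theta)+\xi .
\]
For $1\le d\le7$, we have $pd-\xi\ge d+\xi$ and $\theta+d+\xi\le15p-\xi$. Consequently
\begin{align}
m\ge\theta+d\ &\Longrightarrow\ y_i\le\theta-(d+\xi),\label{eq:down}\\
m\le\theta-d\ &\Longrightarrow\ y_i\ge\theta+(d+\xi).\label{eq:up}
\end{align}
A watcher reverses a deviation from $\theta$ and enlarges it.

\subsection*{Continuous rules}

We prove Theorem~\ref{t:active}(b) for every admissible $N$. Suppose that a continuous rule always achieves $I\le(1-\varepsilon)N^p$, and fix $Q$ as in Lemma~\ref{l:main}. Let $S$ be the society in which two devotees $a$ and $b$ watch each other at level $3$, and all other persons $i\ne0$ are plain.

Modify $S$ by letting the self-interest parameter $t_{aa}$ run through $[1,T]$. Implication~(\ref{eq:down}) remains valid for $a$, since it uses only $M_a\ge y_b-t_{ab}$. Along the whole path, therefore,
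\[
y_a\le2\ \Longrightarrow\ y_b\ge4\ \Longrightarrow\ y_a\le2-\xi .
\]
So $y_a$, which is continuous in $t_{aa}$, never lies in $(2-\xi,2]$. At $t_{aa}=1$, we have $M_a\ge y_a-1$ and hence $y_a\le(p+\xi)/(1+p)\le1$. It follows that $y_a\le2$ also at $t_{aa}=T$, so $y_b\ge4$ in $S$.

The same argument with $a$ and $b$ exchanged gives $y_b\le2$ in $S$, a contradiction. \qed

\subsection*{Efficient rules}

Both hardness proofs use the following variant of threshold games~\cite{pp,pc}. A \emph{threshold network} has $n$ nodes. Each node $a$ has a level $\theta_a\in\{3,7\}$ and a set $\mathrm{In}(a)$ of one or two input nodes. A real vector $\mathbf z$ is a \emph{solution} if, with $m_a=\max_{b\in\mathrm{In}(a)}z_b$, every node satisfies
\begin{equation}
m_a\le\theta_a-1\ \Longrightarrow\ z_a\ge10,\qquad
m_a\ge\theta_a+1\ \Longrightarrow\ z_a\le0 .
\label{eq:net}
\end{equation}

\begin{lemma}\label{l:net}
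It is PPAD-hard to find a rational vector that is within $1$, in every coordinate, of a solution of a given threshold network.
\end{lemma}

The short derivation from Pure-Circuit is in the Appendix.

To prove Theorem~\ref{t:active}(c), fix an odd integer $L\ge6/\xi$. Given a network, choose an admissible pair with $k\ge nL+1$ and $N=O(n)$. Assign to each node $a$ its own chain of $L$ devotees, all watching at level $\theta_a$. The first member watches the last members of the chains of $\mathrm{In}(a)$, and each later member watches the one before her. All remaining persons $i\ne0$ are plain.

Take $\varepsilon=N^{-p}$, and let $Q$ be the least power of $2^{p_1p_2}$ that is at least $(N/\varepsilon)^C$. Then every $Q^{-t_{ij}}$ is an integer power of $2$. The $v_{ij}$ are therefore rational, have $O(\log N)$ digits, and are at least $N^{-O(1)}$.

Suppose that an allocation has $I\le N^p-1=(1-\varepsilon)N^p$. Let $z_a$ be the value of $y$ at the end of the chain of $a$. By Eqs.~(\ref{eq:down}) and~(\ref{eq:up}), if $m_a$ deviates from $\theta_a$ by at least $1$, the deviation changes sign at each step along the chain. Its guaranteed size grows from $d$ to $\min(d+\xi,7)$. After $L$ steps, its sign is reversed and its size is at least $7$. Since $\theta_a+7\ge10$ and $\theta_a-7\le0$, the vector $\mathbf z$ satisfies Eq.~(\ref{eq:net}). It can be computed to within $1$ from the allocation in polynomial time, so Lemma~\ref{l:net} completes the proof. \qed

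\subsection*{Other laws and selfish societies}

Strong inapproximability requires neither an exact power law nor self-denying persons.

\begin{corollary}\label{c:robust}
Let $\gamma>2$ be rational.
\begin{enumerate}
\item[(i)] Replace $\rho^\gamma$ in Eq.~(\ref{eq:active}) by $\psi(\rho)$, where $\psi$ is positive and continuous on $(0,1]$ and $\ln\psi(\rho)/\ln\rho\to\gamma$ as $\rho\to0$. Equal shares give $I\le N^{\gamma/2+o(1)}$, and attaining $I\le N^{\alpha}$ is PPAD-hard for every fixed $\alpha\in(0,\gamma/2)$.
\item[(ii)] For the law $\rho^\gamma$, there is $\alpha>0$ such that attaining $I\le N^\alpha$ is PPAD-hard even when $v_{ii}\ge\frac12$ for every $i$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) We have $\rho\ge N^{-O(1)}$ under equal shares in any society, and under every allocation in the societies of Theorem~\ref{t:active}(c). On this range, $|\ln(\psi(\rho)/\rho^\gamma)|=o(\ln N)$ uniformly. The two versions of $I$ thus differ by a factor $N^{o(1)}$. Both claims follow, since the reduction allows us to take $N$ large.

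(ii) Take a society from Theorem~\ref{t:active}(c), with matrix $W$ and a large size $N_0$. Replace each person by $R$ clones. A clone of $a$ assigns $v_{ab}/(2R)$ to each clone of $b$, and a further $\frac12$ to herself. Let $W'$ be the new matrix, and let $\bar s_a$ be the mean of $s_i$ over the clones of $a$. For such a clone,
\[
(W'\mathbf s)_i=\sqrt{R/2}\,(W\bar{\mathbf s})_a+e_as_i,\qquad 0<e_a\le1,
\]
where $e_a$ depends only on $a$ and $R$.

Suppose that the new society has $I\le N_0$. Among the clones of $a$, the ratio $U_i/s_i$ increases with $s_i$, so their values $s_i$ differ by a factor of at most $\sqrt{N_0}$. Hence
\[
s_i\le\sqrt{N_0}\,\bar s_a\le\sqrt{N_0}\,(W\bar{\mathbf s})_a/w_{aa}.
\]
For a suitable $R=N_0^{O(1)}$, the second term in $(W'\mathbf s)_i$ is then at most $1/N_0$ times the first. Averaging $U_i$ over the clones shows that $\bar{\mathbf s}$ has inequality at most $N_0(1+1/N_0)^{2p}\le N_0^p-1$ in the original society. Finally, choose a constant $\alpha>0$ with $(RN_0)^\alpha\le N_0$.
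\end{proof}

\subsection*{The passive official}

In the model of~\cite{bck}, the equation is $s_i\propto(W\mathbf s)_i^p$. Its right-hand side increases in every variable, so no person reverses a signal directly. We obtain the reversal from a ring. If a ring member's fulfillment must stay near a fixed value, an extra contribution to it has to be offset by a fall in her predecessor's welfare. Rubinstein~\cite{rub} uses a cycle in a related way to equalize probabilities in bimatrix games.

Let $\ell$ be a sufficiently large integer, depending only on $p$. Given a threshold network, put
\[
P=p^\ell,\qquad \delta_a=1000^{11-\theta_a}/P,\qquad \delta=1000^8/P,\qquad \varepsilon_0=\delta^2 .
\]
Then $\delta_a\le\delta$ and $P\delta=O(1)$, and $\delta$ can be made as small as we wish. The implied constants below do not depend on $\ell$ or on the network.

Arrange $n\ell$ persons in a ring, and make every $\ell$-th one the \emph{station} of a different node. Attach to the station of $a$ a tail of $\ell$ further persons, ending at a person $o(a)$. Thus $N=2n\ell$. The favorite $\sigma(i)$ is the person preceding $i$ in the ring or tail, and a station precedes the first member of its tail.

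Set $A_{i\sigma(i)}=1$. If $i$ follows the station of $a$ in the ring, also set $A_{i,o(b)}=\delta_a$ for $b\in\mathrm{In}(a)$. All other entries of $A$ are zero. Let row $i$ of $W$ be proportional to $(A_{ij}+\tau/N)_j$, where the rational constant $\tau\in(0,\delta^2]$ will be fixed shortly. These vectors have length between $1$ and $1+2\delta^2$, and the resulting $v_{ij}$ are positive and rational.

Suppose that $J\le1+\varepsilon_0$. Multiplying $\mathbf s$ by $\lambda$ adds $(1-p)\ln\lambda$ to every $x_i-pg_i$, so we can scale $\mathbf s$ to make $x_1-pg_1=0$. Then
\begin{equation}
x_i=p\ln\big(s_{\sigma(i)}+h_i+\beta\big)+O(\delta^2).
\label{eq:ring}
\end{equation}
Here $\beta=\tau\sum_js_j/N$, and $h_i=\delta_a\sum_{b\in\mathrm{In}(a)}s_{o(b)}$ if $i$ follows the station of $a$ in the ring, while $h_i=0$ otherwise.

\emph{Upper bounds.} Equation~(\ref{eq:ring}) gives $x_{\sigma(i)}\le x_i/p+O(\delta^2)$. Every ring member is the favorite of another, so the maximum of $x_i$ over the ring is at most $O(\delta^2)$. Applying Eq.~(\ref{eq:ring}) to a ring member then gives $\beta\le2$. Along a tail, $s_i\le2(s_{\sigma(i)}+2)^p$, so all $s_i$ are bounded by a number depending only on $p$ and $\ell$. We can therefore fix $\tau$, depending only on $p$ and $\ell$, so that
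\[
\beta\le\delta^2e^{-2P}.
\]
Along a tail we now have $x_i\le p\max(x_{\sigma(i)},0)+O(\delta^2)$, and hence $x_i\le O(P\delta^2)=O(\delta)$. In particular, all $s_i\le2$ and all $h_i\le4\delta$.

\emph{Lower bounds.} Let $X=\max_ix_i$ over the whole society. Applying Eq.~(\ref{eq:ring}) to a person attaining it gives
\[
X\le pX+p\ln(1+2\delta+\tau)+O(\delta^2),
\]
so $X\ge-O(\delta)\ge-1$. Whenever $x_i\ge-1$, Eq.~(\ref{eq:ring}) yields
\[
s_{\sigma(i)}\ge e^{-1/p-O(\delta^2)}-5\delta\ge e^{-1}.
\]
Following favorites from the person attaining $X$, we reach the ring and go all the way around it. Thus $x_i\ge-1$ on the ring. Along the tails, $x_i\ge px_{\sigma(i)}-O(\delta^2)$ gives $x_i\ge-2P$. Hence $\beta\le\delta^2s_j$ for every $j$, and $\beta$ can be absorbed into the error term of Eq.~(\ref{eq:ring}).

\emph{Reading off a solution.} Number the ring members cyclically, and put $d_i=\ln(1+h_{i+1}/s_i)$. This vanishes except at stations, and $h_{i+1}/3\le d_i\le3h_{i+1}$ by the bounds above. Equation~(\ref{eq:ring}) becomes $x_i=-d_i+x_{i+1}/p+O(\delta^2)$. Iterating around the ring, we obtain
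\[
x_i=-\sum_{j\ge0}p^{-j}d_{i+j}+O(\delta^2).
\]
Let $i$ be the station of $a$. The next station is $\ell$ steps away, so the terms with $j\ge1$ total $O(\delta/P)=O(\delta^2)$. Passing down the tail multiplies $x_i$ by $P$, with error $O(P\delta^2)$. Therefore
\[
x_{o(a)}=-Pd_i+O(\delta).
\]
Define $z_a=11+\log_{1000}s_{o(a)}$ and $H_a=Ph_{i+1}=\sum_{b\in\mathrm{In}(a)}1000^{z_b-\theta_a}$. We have shown that
\[
\tfrac12e^{-3H_a}\le s_{o(a)}\le2e^{-H_a/3}.
\]
If $m_a\le\theta_a-1$, then $H_a\le0.002$, and so $z_a\ge10$. If $m_a\ge\theta_a+1$, then $H_a\ge1000$, and so $z_a\le0$. Thus $\mathbf z$ solves the network. It can be approximated from $\mathbf r$ in polynomial time, and Lemma~\ref{l:net} completes the proof of Theorem~\ref{t:passive}. \qed

\section*{Discussion}

Within this model, Dworkin's objection is correct in the worst case, and both of his conditions are needed. Theories that differ arbitrarily do no harm when $\gamma\le2$. Theories felt to any fixed depth can be handled in polynomial time when their disagreement is bounded. When both restrictions are dropped, the best efficient guarantee jumps from $1+\varepsilon$ to within one unit of $N^{\gamma/2}$, assuming that PPAD is intractable. Equal shares, his own proposal, meet the latter bound without any knowledge of the preferences. Among continuous rules, they are exactly optimal for infinitely many $N$, with no complexity assumption.

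The passive official of~\cite{bck} meets the same boundary. For $\gamma>2$, and under the same assumption, no process of public communication that can be simulated in polynomial time brings every society to $J\le1+\varepsilon_0$. In mathematical terms, the classical uniqueness threshold $|q|=1$ of the equation $s_i\propto(W\mathbf s)_i^q$ is also its computational threshold, for both signs of $q$.

These results have limits. They concern the ratio of extreme welfare levels in specially constructed societies, and say nothing about typical ones. The product form of welfare in Eq.~(\ref{eq:active}) is a modeling choice, although Corollary~\ref{c:robust} shows that the order of the lower bound depends only on how fulfillment decays at small affinity. Finally, our constant $\varepsilon_0$ is very small. We do not know whether the passive official can efficiently achieve some larger constant.

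\section*{Appendix: threshold networks and bounded disagreement}

\subsection*{Proof of Lemma~\ref{l:net}}

An instance of Pure-Circuit consists of nodes and gates, with each node the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ to the nodes so that all gates are satisfied.
\begin{itemize}
\item A NOR gate has two inputs and one output. The output must be $1$ if both inputs are $0$, and $0$ if either input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output must be in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs must equal it.
\end{itemize}
This problem is PPAD-complete~\cite[Theorem 2.1]{pc}.

If $\tilde{\mathbf z}$ is within $1$ of a solution of a threshold network, and $\tilde m_a$ is its maximum over $\mathrm{In}(a)$, then Eq.~(\ref{eq:net}) gives
\[
\tilde m_a\le\theta_a-2\ \Longrightarrow\ \tilde z_a\ge9,\qquad
\tilde m_a\ge\theta_a+2\ \Longrightarrow\ \tilde z_a\le1 .
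\]
Read $\tilde z_a\le1$ as $0$, $\tilde z_a\ge9$ as $1$, and anything else as $\bot$. At either level, a node with two inputs then acts as a NOR gate, and a node with one input negates the values $0$ and $1$.

For a PURIFY gate with input $b$, introduce nodes $a$ and $a'$ of levels $3$ and $7$, each with the single input $b$. Give the two outputs level $3$ and the single inputs $a$ and $a'$, respectively. A value $0$ or $1$ at $b$ is negated twice and so copied to both outputs. In every case, either $\tilde z_b\ge5$ and $a$ reads $0$, or $\tilde z_b\le5$ and $a'$ reads $1$. At least one output is therefore in $\{0,1\}$. \qed

\subsection*{Proof of Theorem~\ref{t:bounded}}

We search over the few directions in which the equation can expand distances, and iterate in all the others. Such enumeration over a leading subspace is a known device; see, e.g.,~\cite{abs}.

Let $q=\pm p$, and fix a constant $K\ge\sqrt\kappa$. Put $\nu_j=w_{1j}/\sum_lw_{1l}$, and use the Euclidean norm $|\mathbf f|^2=\sum_j\nu_jf_j^2$. Define
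\[
(\mathcal A\mathbf f)_i=\sum_j\frac{w_{ij}}{w_{1j}}\,\nu_jf_j .
\]
The kernel $w_{ij}/w_{1j}$ lies in $[1/K,K]$. Hence $|(\mathcal A\mathbf f)_i|\le K|\mathbf f|$ for every $i$, and the squared singular values of $\mathcal A$ sum to at most $K^2$.

For $\mathbf y\in\mathbb R^N$, let $\bar y_j$ be the point of $[1/K,K]$ nearest to $y_j$, and set
\[
Z_j(\mathbf y)=\frac{\bar y_j^{\,q}}{\sum_l\nu_l\bar y_l^{\,q}},\qquad
G(\mathbf y)=\mathcal AZ(\mathbf y)\in[1/K,K]^N .
\]
On $[1/K,K]$, the $q$-th power takes values in $[K^{-p},K^p]$ and has Lipschitz constant at most $pK^{p+1}$. Thus $|Z|\le K^{2p}$, and $Z$ is Lipschitz in $|\cdot|$ with constant $\Lambda=2pK^{4p+1}$. If $\mathbf s^*$ is an exact solution, then $\mathbf y^*=W\mathbf s^*/(W\mathbf s^*)_1$ satisfies $s_i^*\propto(y_i^*)^q$ and $G(\mathbf y^*)=\mathbf y^*$.

Truncating the singular value decomposition gives $\mathcal A=\mathcal A_0+\mathcal A_1$, where $\mathcal A_0$ has rank $D=O(\Lambda^2K^2)$ and $\mathcal A_1$ has operator norm at most $1/(2\Lambda)$. An approximate decomposition, computed in polynomial time, suffices for these two properties. The vector $\mathbf b^*=\mathcal A_0Z(\mathbf y^*)$ lies in a ball of constant radius in the range of $\mathcal A_0$. Take an $\eta$-net of this ball with $O(\eta^{-D})$ points.

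For each net point $\mathbf b$, the map $\mathbf y\mapsto\mathbf b+\mathcal A_1Z(\mathbf y)$ contracts by a factor $\frac12$. So $O(\log(1/\eta))$ iterations from zero give a vector $\mathbf y$ within $\eta$ of its fixed point. If $|\mathbf b-\mathbf b^*|\le\eta$, that fixed point is within $2\eta$ of $\mathbf y^*$, and hence
\[
\max_i|G_i(\mathbf y)-y_i^*|\le3K\Lambda\eta .
\]
Both vectors have entries at least $1/K$. The candidate $x_i=q\ln G_i(\mathbf y)$ therefore satisfies $\|\mathbf x-\ln\mathbf s^*\|\le6pK^2\Lambda\eta$, and Eq.~(\ref{eq:contract}) gives
\[
E_q(\mathbf x)\le6p(1+p)K^2\Lambda\eta .
\]
Choose $\eta$ to make the right-hand side at most $\varepsilon/8$, and return the candidate with the least $E_q$, evaluated to within $\varepsilon/16$. It has $2E_q\le\varepsilon/2<\ln(1+\varepsilon)$. Since $D$ depends only on $p$ and $K$, the running time is polynomial in the input size and $1/\varepsilon$. \qed

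\end{document}
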